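# Cutting or Routing $k$ Demands in Undirected Graphs using $O(\log k)$ Single Commodity Flows

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider $k$ pairs with arbitrary demands in an undirected graph with edge and vertex capacities. Given $\alpha>0$, an expected $O(\log k)$ single commodity max-flow computations suffice to output either a cut of sparsity less than $\alpha$, or a random path for every pair. The expected congestion of each edge and vertex is $O((\log k)/\alpha)$, and this gap between cut and flow is optimal. For polynomially bounded integer inputs, we obtain $O(\log k)$ approximations to the general sparsest cut and to the concurrent flow value in $(m+k)^{1+o(1)}$ time.

We also embed the complete graph in any directed or undirected graph of expansion at least $\alpha$, with the tight congestion $O((\log n)/\alpha)$. The flow from any one source is computed with $\lceil\log_2 n\rceil$ max-flows. This answers a question of Khandekar, Rao, and Vazirani, provided different sources may use different max-flows. When one sequence of polylogarithmically many matchings must serve all sources in an undirected graph, we obtain congestion $O((\log^{3/2}n)/\alpha)$.

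**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems

**General Terms:** Algorithms, Theory

**Keywords:** cut-matching game, flow-cut gap, multicommodity flow, sparse cut, voter model

## 1. INTRODUCTION

The sparsest cut problem asks for a cut that minimizes the ratio of its capacity to the demand it separates. The value of the maximum concurrent multicommodity flow is a lower bound on this ratio. Leighton and Rao [18] showed that the bound is within $O(\log n)$ of the truth for uniform demands. The gap is $O(\log k)$ for any $k$ demands, with edge capacities [4, 19] or vertex capacities [8]. These proofs solve the multicommodity linear program and round its dual metric. Semidefinite programming gives better cuts [3, 6], at a higher cost.

Faster algorithms follow two main approaches. The first is the cut-matching game of Khandekar, Rao, and Vazirani [16]. In each round, one max-flow computation either routes a matching across a chosen bisection or finds a sparse cut. Their $O(\log^2 n)$ ratio was improved to $O(\log n)$ [2, 15, 22] and recently to $O(\log n/\log\log n)$ [28], and the game was extended to directed graphs [17, 20]. Sherman [26] obtained $O(\sqrt{(\log n)/\epsilon})$ with about $n^\epsilon$ flows.

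These algorithms treat uniform or product demands. The improved ones embed an expander rather than the demands themselves, and passing from the expander to the complete graph costs another logarithm. In this way, [28] yields an $O(\log^2 n/\log\log n)$ approximation for embedding the complete graph. The authors of [16] asked whether their approach can give the tight bound $O(\log n)$.

The second approach represents all cuts by a tree [23, 25]. It handles general demands and gives an $O(\log^2 n\log\log n)$ approximation in nearly linear time [1, 12]. It relies on undirected edge capacities. With vertex capacities or directed arcs, even oblivious routing with a polylogarithmic ratio is impossible [11].

Two further results for undirected edge capacities are relevant. Concurrent flow can be approximated within a constant depending on $\epsilon$ in $(m+k)^{1+\epsilon}$ time [10]. For demands bounded by the vertex degrees, electrical flows attain the Leighton-Rao bound in terms of conductance [9].

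In this paper we give a cut-matching game for arbitrary demands. It lasts $O(\log k)$ rounds in expectation, loses a factor $O(\log k)$ between cut and flow, and applies to edge capacities, vertex capacities and hypergraphs. We know of no published algorithm that attains this ratio for general demands with polylogarithmically many flows, or in almost linear time, even for edge capacities. The analysis also proves the $O(\log k)$ flow-cut gap directly from the single commodity max-flow min-cut theorem, with no metric embedding or region growing.

The idea is to let every terminal hold a path to some leader, initially itself. A pair is routed when its two terminals have the same leader. In each round we color the leaders red and blue at random. Among the pairs that receive two colors, a max-flow matches the red terminals to the blue ones. Only then do we toss a coin to choose a winning color, and each losing terminal adopts the leader and the path of its match.

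An old path is as likely to be discarded as to be copied. Its expected use therefore stays the same, and each round adds only the congestion of one flow. Meanwhile, the following of each leader changes by a constant factor in a fair bet, so most leaders are soon eliminated.

| Algorithm | Demands | Capacities | Ratio | Main cost |
|---|---|---|---|---|
| Linear programming [4, 8, 19] | general | edge, vertex | $\log k$ | multicommodity flow |
| Chang-Naor-Ren [6] | general | edge | $\sqrt{\log n}$ | semidefinite program |
| Trees [1, 12] | general | edge | $\log^2 n\log\log n$ | nearly linear time |
| Khandekar-Rao-Vazirani [16] | uniform | edge | $\log^2 n$ | $O(\log^2 n)$ max-flows |
| Spalding-Jamieson [28] | uniform | edge | $\log n/\log\log n$ | $O(\log^2 n/\log\log n)$ max-flows |
| this paper | general | edge, vertex | $\log k$ | $O(\log k)$ max-flows |

**Figure 1:** Algorithms for the sparsest cut in undirected graphs. Max-flows are counted for one run at one sparsity threshold.

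Our multicommodity flow is implicit: it is the distribution of the paths, and a run of the algorithm draws one sample from it. The paths of a single run may be highly congested, so they are not a certificate by themselves. For product demands, Section 4 gives a deterministic version that computes the flow from any chosen source exactly.

### 1.1 Related processes

Copying the opinion of a neighbor is the voter model [13]. Square root potentials like ours have been used for that model [5] and for evolving sets [21]. Here the interactions are chosen by max-flow computations, and the copied paths form the routing. We group demands by magnitude as Plotkin and Tardos do [24]. The entropy potential in Section 4.2 was introduced to the cut-matching game in [15].

The authors of [16] suggested a connection between their matchings and the random collapsing in METIS [14]. Our algorithm can be read as a random collapsing process, in which clusters give up members to other clusters. It always computes its flows in the original graph, and we make no claim about METIS itself.

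## 2. THE SPARSEST CUT PROBLEM WITH GENERAL DEMANDS

Let $G=(V,E)$ be a connected undirected graph with $n$ vertices and $m$ edges. We call its vertices and edges *elements*. Each element $e$ has a capacity $c(e)\in(0,\infty]$. Infinite vertex capacities give the usual edge-capacitated model. A hyperedge is modeled by a vertex of finite capacity, joined to its members by edges of infinite capacity.

There are $k\ge2$ distinct pairs $(s_i,t_i)$ with $s_i\ne t_i$ and demands $d_i>0$. A *cut* is a set $X$ of elements. It *separates* pair $i$ if it meets every path from $s_i$ to $t_i$, endpoints included. Let $d(X)$ be the total demand separated by $X$. The *sparsity* of $X$ is $\phi(X)=c(X)/d(X)$. We write $\phi^*$ for the minimum sparsity, which we assume to be finite.

A *routing* gives each pair $i$ a random path $P_i$ from $s_i$ to $t_i$. Its *congestion* is
$$\max_e\ \frac1{c(e)}\sum_i d_i\Pr[e\in P_i].$$
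Let $\kappa^*$ be the minimum congestion, so that $1/\kappa^*$ is the value of the maximum concurrent flow. Clearly $1/\kappa^*\le\phi^*$. For uniform demands on a bounded degree expander, $\phi^*\kappa^*=\Omega(\log k)$ [18].

Put $T=129+192\ln(2k)$. Our main result is the following.

**THEOREM 2.1.** *Given an undirected graph with edge and vertex capacities, $k$ pairs with positive demands, and $\alpha>0$, there is a randomized algorithm that outputs*

- *either a cut $X$ with $\phi(X)<\alpha$,*
- *or a path $P_i$ from $s_i$ to $t_i$ for every $i$.*

*For every element $e$,*
$$\mathbb E\Big[\sum_{i:\,e\in P_i}d_i\Big]\le\frac{3T}{\alpha}\,c(e),$$
*where the sum is taken to be zero when the output is a cut. In expectation, the algorithm makes at most $2T$ single commodity max-flow computations, on networks with $O(m+k)$ arcs.*

Let $p$ be the probability that the output is a set of paths. If $p>0$, conditioning on this event gives a routing of congestion at most $3T/(p\alpha)$. Hence
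$$p\le\frac{3T}{\alpha\kappa^*}.\tag{1}$$
If $\alpha\le\phi^*$, then $p=1$, and the algorithm samples a routing of congestion at most $3T/\alpha$. If $\alpha\ge6T/\kappa^*$, it finds a cut with probability at least $1/2$.

Below, "high probability" means probability at least $1-n^{-C}$ for any fixed $C$, and $\tilde O$ hides powers of $\log n$.

**COROLLARY 2.2.** *Suppose that the demands and the finite capacities are integers bounded by a polynomial in $n$. With high probability, we can find a cut $X$ satisfying*
$$1/\kappa^*\le\phi^*\le\phi(X)\le12T/\kappa^*,$$
*together with a value of $\alpha$ for which $p\ge1/2$ and the conditioned routing has congestion at most $12T/\phi(X)$. In expectation, this takes $O(\log k\log n\log\log n)$ max-flow computations and $\tilde O(m+k)$ further time. The total time is $(m+k)^{1+o(1)}$.*

## 3. THE ALGORITHM

We put pair $i$ in *band* $\lfloor\log_{2k}d_i\rfloor$. The algorithm has two identical phases, one for the even bands and one for the odd bands. We describe one phase.

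Pair $j$ is *lighter* than pair $i$, and $i$ is *heavier* than $j$, if $j$ lies in a lower band of the same phase. In that case $d_j<d_i/2k$, so
$$\sum_{j\text{ lighter than }i}d_j\le d_i/2.\tag{2}$$
Lighter pairs will be allowed to travel along the route of pair $i$. To express this, we add an imaginary edge between $s_i$ and $t_i$, called the *shortcut* of $i$. When all demands are equal, there is one band and no shortcut is used.

Pair $i$ has two *tokens*, fixed at $s_i$ and $t_i$. Each such token $x$ has weight $d(x)=d_i$. It holds a *label* $z(x)$, which is a token of the same band. It also holds a list $W(x)$ of walks whose concatenation leads from $x$ to $z(x)$. Initially $z(x)=x$ and the list is empty. A pair and its tokens are *active* if the two tokens have different labels.

Suppose that the labels have been colored red and blue. Each token takes the color of its label, and a pair is *split* if its tokens have different colors. A *link* is a walk $P$ with a weight $f_P>0$ that joins a red token to a blue token. The two tokens must belong to split pairs of the same band. The walk may use elements of $G$ and shortcuts of heavier pairs.

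A *matching* is a finite set of links with two properties.

- **(M1)** The links ending at any token $x$ of a split pair have total weight between $d(x)/2$ and $d(x)$.
- **(M2)** The links containing any element $e$ of $G$ have total weight at most $c(e)/\alpha$.

While some pair is active, we play the following round.

> **VOTE:**
>
> 1. Color the labels red or blue, uniformly and independently.
> 2. Find a matching, or find a cut of sparsity less than $\alpha$ and stop.
> 3. Choose the winning color with a fresh fair coin.
> 4. Each losing token $x$ of a split pair selects at most one of its links, taking $P$ with probability $f_P/d(x)$. If it selects a link $P$ with other end $y$, set $z(x)\leftarrow z(y)$ and replace $W(x)$ by $P$ followed by $W(y)$.

Winning tokens do not change during a round. An inactive pair is never split, so it stays inactive.

We follow two quantities. For an element $e$, let $N_e(x)$ be the number of links in $W(x)$ that contain $e$. For a label $z$, let $m_z$ be the total weight of the active tokens that hold it. Define
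$$L_e=\sum_x d(x)N_e(x),\qquad\psi=\sum_z\sqrt{\frac{m_z}{d(z)}}.$$
If a cut is found, we leave $L_e$ unchanged and set $\psi=0$. The first two lemmas hold conditionally on all earlier rounds, however the matching is chosen.

**LEMMA 3.1.** *A round increases $L_e$ by at most $c(e)/\alpha$ in expectation.*

**LEMMA 3.2.** *The expected value of $\psi$ after a round is at most $1-1/128$ times its value before the round.*

**LEMMA 3.3.** *Step 2 can be carried out with one max-flow computation.*

**PROOF OF THEOREM 2.1.** Let $\tau$ be the number of rounds in a phase. Initially $\psi\le2k$. If the phase is still running, some active token $x$ holds a label $z$ from its own band. Then $m_z/d(z)\ge d(x)/d(z)\ge1/2k$, and so $\psi\ge(2k)^{-1/2}$. Lemma 3.2 and Markov's inequality give
$$\Pr[\tau>t]\le(2k)^{3/2}e^{-t/128}.$$
Therefore
$$\mathbb E[\tau]\le1+\int_0^\infty\min\{1,(2k)^{3/2}e^{-t/128}\}\,dt=T.$$
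By Lemma 3.1, the expected value of $L_e$ after $\min\{t,\tau\}$ rounds is at most $Tc(e)/\alpha$ for every $t$. By Fatou's lemma, the same bound holds for its final value.

Suppose that the phase ends without a cut. The two tokens of pair $i$ then have the same label, so their lists together form a walk from $s_i$ to $t_i$. Going from the heaviest band to the lightest, let $H_i$ be the union of the links on these lists, with the shortcut of each pair $j$ replaced by $H_j$. This is a subgraph of $G$ connecting $s_i$ to $t_i$. Let $P_i$ be any simple path between them in $H_i$.

Fix $e$, and let $J$ be the set of pairs whose lists include a link containing $e$. Then $\sum_{j\in J}d_j\le L_e$. If $e\in P_i$, then $i$ belongs to $J$ or is lighter than a member of $J$. By (2), the pairs of this phase satisfy
$$\sum_{i:\,e\in P_i}d_i\le\frac32L_e.$$
Taking expectations and adding the two phases proves the theorem. □

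### 3.1 Analysis of VOTE

**PROOF OF LEMMA 3.1.** If step 2 finds a cut, nothing changes. Otherwise, fix the coloring and the matching, and consider a link $P$ between $x$ and $y$.

With probability $f_P/(2d(x))$, token $x$ loses and selects $P$. Its contribution to $L_e$ then changes by
$$d(x)\big(\mathbf 1[e\in P]+N_e(y)-N_e(x)\big).$$
The same holds with $x$ and $y$ exchanged. The expected change due to $P$ is thus
$$\frac{f_P}2\big(\mathbf 1[e\in P]+N_e(y)-N_e(x)\big)+\frac{f_P}2\big(\mathbf 1[e\in P]+N_e(x)-N_e(y)\big)=f_P\,\mathbf 1[e\in P].$$
Summing over the links and using (M2) gives the claim. □

**PROOF OF LEMMA 3.2.** Only labels of active tokens are copied, so a label with $m_z=0$ never contributes again.

Fix a label with $m_z>0$. Let $b_z$ be the weight of the tokens that hold $z$ and belong to split pairs. Each active pair is split with probability $1/2$, so $\mathbb E[b_z]=m_z/2$.

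Fix the coloring, and suppose that step 2 returns a matching. Let $a_z$ be the total weight of the links ending at tokens that hold $z$. By (M1), $b_z/2\le a_z\le m_z$.

Let $m'_z$ be the weight of the tokens that were active before the round and hold $z$ after it. The new value of $m_z$ is at most $m'_z$. The expectation of $m'_z$ is $m_z+a_z$ if the color of $z$ wins, and $m_z-a_z$ if it loses. With $s=a_z/m_z$, concavity gives
$$\mathbb E\sqrt{m'_z}\le\sqrt{m_z}\ \frac{\sqrt{1+s}+\sqrt{1-s}}2.$$
The square of the last fraction is $(1+\sqrt{1-s^2})/2\le1-s^2/4$. The fraction itself is therefore at most $1-s^2/8$.

It follows that, given the coloring, the expected contribution of $z$ to $\psi$ is multiplied by at most
$$1-\frac1{32}\Big(\frac{b_z}{m_z}\Big)^2.$$
This also holds when step 2 returns a cut, because the contribution then becomes zero. Finally, $\mathbb E[(b_z/m_z)^2]\ge1/4$ over the coloring. Summing over $z$ proves the lemma. □

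### 3.2 Finding a Matching or a Cut

Let $I$ be the set of split pairs. For a set $J$ of pairs, write $d(J)$ for its total demand.

> **MATCHORCUT:** Give every element $e$ capacity $c(e)/\alpha$. For each $i\in I$, add an arc from a source to the vertex of its red token, and an arc from the vertex of its blue token to a sink. Both arcs have capacity $d_i$. Compute a maximum flow.

As usual, a vertex is represented by an arc from its entry copy to its exit copy, and an edge by two opposite arcs. Once flow cycles are removed, each edge is used in only one direction.

**PROOF OF LEMMA 3.3.** Suppose that the flow has value less than $d(I)$. A minimum cut consists of arcs representing a set $X$ of elements, together with some source and sink arcs. Let $J$ be the set of pairs with a source or sink arc in this cut. Then
$$c(X)/\alpha+d(J)<d(I).$$
Every pair in $I\setminus J$ is separated by $X$, since otherwise it would give a path from source to sink that avoids the cut. Hence $c(X)<\alpha\,d(I\setminus J)\le\alpha\,d(X)$, and we output $X$.

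Now suppose that the flow has value $d(I)$. Remove its cycles and decompose it into flow paths, each leading from a red token to a blue token. If there is only one band, these paths already form a matching. In general, we must make the links respect the bands.

Form a weighted directed graph on the tokens of the split pairs. Each flow path gives an arc from its red token to its blue token, with the weight of the path. Each pair $i\in I$ gives a *pair arc* of weight $d_i$ from its blue token to its red token. These weights form a circulation.

Process the bands from lightest to heaviest, maintaining a circulation on the tokens of the unprocessed bands. For a pair $i$ in the current band, let $r_i$ be the current weight of its pair arc. Delete the pair arcs of this band. Its red tokens now have no incoming arcs, and its blue tokens have no outgoing arcs. The remaining weights therefore decompose into two parts:

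- simple paths from red tokens to blue tokens of this band, with total weight $r_i$ at each token of pair $i$;
- a circulation on the tokens of heavier bands.

We keep the circulation for the next band. Each simple path becomes a link, by reading its arcs as flow paths and shortcuts of heavier pairs.

The links of bands lighter than that of $i$ have total weight at most $d_i/2$, by (2). Each uses the pair arc of $i$ at most once. Thus $d_i/2\le r_i\le d_i$, which is (M1).

Every element of $G$ on a link lies on one of its flow paths. The links using a given flow path have total weight at most the weight of that path. So (M2) follows from the capacity constraints. □

When only edges have finite capacities, we need not split the vertices. The cut $X$ is then the edge boundary of a vertex set $S$, and each pair in $I\setminus J$ has exactly one end in $S$. Thus $X$ is also sparse in the usual sense of bipartitions.

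### 3.3 Running time

Assume polynomially bounded integer inputs, and let $M=m+k$. We use two known algorithms.

- A maximum flow in a directed network with $O(M)$ arcs and polynomially bounded integer capacities can be found with high probability in $M^{1+o(1)}$ time [7].
- With dynamic trees, a flow on $O(M)$ arcs can be split into a circulation and $O(M)$ paths in $O(M\log M)$ time, listing only the ends and weights of the paths. Any weighted sum of these paths can be computed in the same time. See [27] and [26, Lemmas 3.7 and 3.8].

A round needs only the ends and weights of its links. It uses one decomposition for the max-flow and one for each of the $O(\log n)$ nonempty bands. The lists $W(x)$ share their tails, so each update takes constant time. A round therefore takes $\tilde O(M)$ time besides its max-flow.

The paths are stored implicitly. To write out $P_i$, mark pair $i$ and go through the bands in increasing order. In each band, collect the links on the lists of the marked pairs. Sum them in their decompositions to find the flow paths and shortcuts they use, and mark the pairs of those shortcuts. Summing the flow paths found in this way gives $H_i$. The expected time is $\tilde O(M)$.

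**PROOF OF COROLLARY 2.2.** Since $\phi^*$ and $1/\phi^*$ are polynomially bounded, we can fix $O(\log n)$ consecutive powers of two, the smallest at most $\phi^*$ and the largest at least $6T\phi^*$. At the smallest, no cut can be found. At the largest, a run finds a cut with probability at least $1/2$, by (1).

We test a value by making $O(\log n)$ independent runs. With high probability, a cut appears at every tested value for which $p\le1/2$. After $O(\log\log n)$ tests, binary search gives a value $\alpha$ at which no cut appeared and a cut $X$ found at $2\alpha$.

With high probability $p>1/2$ at $\alpha$. The conditioned routing then has congestion at most $6T/\alpha<12T/\phi(X)$. In particular, $\kappa^*\le12T/\phi(X)$. Each test uses an expected $O(\log k\log n)$ max-flows, whose capacities can be scaled to polynomially bounded integers. □

For graphs with only edge capacities, the time improves to $\tilde O(M)$ at the cost of a factor two in the ratio. Given net supplies $b$, Peng's algorithm [23] returns with high probability, in $\tilde O(m)$ time, a flow meeting $b$ and a set $S$. The congestion of the flow is at most $2|b(S)|/c(\delta(S))$, where $\delta(S)$ is the edge boundary of $S$. For our supplies, $|b(S)|$ is at most the demand separated by $S$. So either $S$ has sparsity less than $\alpha$, or the flow has congestion at most $2/\alpha$.

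## 4. EMBEDDING THE COMPLETE GRAPH

Now let $G$ be a strongly connected directed graph with arc capacities $c$. Let $\pi$ be a probability distribution on $V$ whose support has size $r\ge2$, and put $h=\lceil\log_2r\rceil$.

The *product demand* asks for $\pi(y)\pi(x)$ units of flow from $y$ to $x$, for all $x$ and $y$. For $0<\pi(S)<1$, the *expansion* of $S$ is
$$\frac{c(\delta^+(S))}{\min\{\pi(S),\pi(\overline S)\}},$$
where $\delta^+(S)$ is the set of arcs leaving $S$. For uniform $\pi$, these are the complete graph and the expansion of [16], up to a common scaling by $n$. The following theorem and its proof apply equally to undirected graphs.

**THEOREM 4.1.** *Given $G$, $\pi$, $\alpha>0$ and a vertex $y$ in the support of $\pi$, there is a deterministic algorithm that outputs*

- *either a set of expansion less than $\alpha$,*
- *or a flow $f_y$ that sends $\pi(y)\pi(x)$ from $y$ to every vertex $x$.*

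*It uses at most $h$ max-flow computations and $O(m\log^2n)$ other operations, in exact arithmetic. The sum of the flows $f_y$, over all $y$ for which a flow is output, has congestion at most $2h/\alpha$.*

If every set has expansion at least $\alpha$, these flows route the whole product demand with congestion $2h/\alpha$.

The theorem also finds sparse cuts quickly. Run the algorithm on $G$ and on its reverse, and let $Y$ be the set of vertices for which both runs output flows. Joining the two flows at $y$ sends $\pi(x)\pi(y)\pi(x')$ from each $x$ to each $x'$. Summing over $y\in Y$ routes a $\pi(Y)$ fraction of the product demand with congestion $4h/\alpha$. So either the product demand has a routing of congestion $8h/\alpha$, or a vertex drawn from $\pi$ yields a cut with probability at least $1/2$.

### 4.1 The algorithm

We replace the random votes by a fixed tournament, and compute $f_y$ along the branch in which $y$ always wins.

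**PROOF OF THEOREM 4.1.** Fix a binary tree of depth $h$ whose leaves are the support of $\pi$. Identify each node with the set of leaves below it. Fix deterministic routines for max-flow and path decomposition, so that the work at a node is the same for all leaves below it.

For a node $A$ and a vertex $y\in A$, we define a nonnegative vector $p_y^A$ of total mass $\pi(y)$. It records the current position of the commodity that started at $y$. We maintain
$$\sum_{y\in A}p_y^A=\pi(A)\,\pi.\tag{3}$$
At the root, each commodity is at its own source, and (3) holds.

Let $A$ be a child of $B$, and put $\nu=\sum_{y\in A}p_y^B$. With one max-flow, we try to route the supplies $\nu$ to the sinks $\pi(A)\pi$, using capacities $\pi(B)c/\alpha$.

Both $\nu$ and $\pi(A)\pi$ lie between $0$ and $\pi(B)\pi$ in every coordinate, and they have equal mass. Their difference $b=\nu-\pi(A)\pi$ thus satisfies
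$$b(S)\le\pi(B)\min\{\pi(S),\pi(\overline S)\}\qquad\text{for all }S.$$
If the routing fails, a minimum cut gives a set $S$ with $b(S)>\pi(B)c(\delta^+(S))/\alpha$. This set has expansion less than $\alpha$, and we output it.

Otherwise, decompose the flow into paths, including paths of length zero. Commodity $y$ takes the fraction $p_y^B(x)/\nu(x)$ of every path starting at $x$. Let $p_y^A$ be its resulting position. These fractions sum to one over $y\in A$, so (3) holds at $A$.

At the leaf $y$, equation (3) says that the commodity is distributed as $\pi(y)\pi$. We let $f_y$ be the sum of its movements.

In the step from $B$ to $A$, the commodities together use at most $\pi(B)c/\alpha$. Each node has at most two children, and the nodes at one depth are disjoint. Each level thus uses at most $2c/\alpha$, giving congestion at most $2h/\alpha$.

To compute $f_y$, we visit only the ancestors of $y$. Each step moves all its commodities by the same linear map, which has $O(m)$ nonzero entries. The vector $\nu$ at $A$ is obtained by applying the earlier maps to the restriction of $\pi$ to $A$. The vectors $p_y^A$ are obtained similarly. These products cost $O(mh^2)$ operations in all, and the decompositions and weighted path sums cost $O(mh\log n)$. □

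### 4.2 One sequence of matchings for all sources

In Theorem 4.1, different sources use different flows, and writing out all of them takes up to $2r-2$ max-flows. The question in [16] can also be read as asking for one short sequence of matchings that serves all sources. We do not reach $O(\log n)$ under this reading, but we improve the exponent from $2$ to $3/2$.

Recall the game of [16] on an even number $n$ of vertices. In each round, the cut player names a bisection, and the matching player returns a perfect matching across it.

**THEOREM 4.2.** *For even $n\ge228$, there is a randomized cut player, taking polynomial time per round, that stops after an expected $O(\log^2n)$ rounds against any matching player. It then routes $1/n$ between every ordered pair of vertices over the undirected matching edges. Each edge of the last matching carries at most $2$, and each edge of an earlier matching carries $O(1/\sqrt{\log n})$.*

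If each matching embeds in an undirected graph with congestion $1/\alpha$, this embeds the complete graph with expected congestion $O((\log^{3/2}n)/\alpha)$. The saving comes from charging an edge only for the net amount of each commodity that crosses it.

**PROOF.** Let $Q_i(y)$ be the amount of commodity $y$ at vertex $i$. Initially $Q$ is the identity matrix, and it remains doubly stochastic. Let $v_i$ be the unit vector with entries $\sqrt{Q_i(y)}$, and put $\rho_{ij}=\|v_i-v_j\|\le\sqrt2$. By Cauchy-Schwarz,
$$\|Q_i-Q_j\|_1\le2\rho_{ij}.\tag{4}$$
Set $R=2\sqrt{\ln n}$ and $\gamma=1/(50R)$.

We play the following round as long as every vertex $i$ has $\rho_{ij}>1/8$ for more than $n/2$ vertices $j$. Draw a standard Gaussian vector $g$, put $u_i=g\cdot v_i$, and bisect the vertices at a median $\eta$ of these values. For each edge $ij$ of the returned matching $F$, put $\theta=\min\{1/2,\gamma/\rho_{ij}\}$ and replace
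$$(Q_i,Q_j)\quad\text{by}\quad\big((1-\theta)Q_i+\theta Q_j,\ \theta Q_i+(1-\theta)Q_j\big).$$
Commodity $y$ sends the net amount $\theta|Q_i(y)-Q_j(y)|$ across this edge. By (4), these amounts total at most $2\gamma$.

*Entropy gain.* Let $\Psi=\sum_iH(Q_i)$, where $H$ is entropy in natural units. Then $0\le\Psi\le n\ln n$. The inequality $(1+s)\ln(1+s)+(1-s)\ln(1-s)\ge s^2$ shows that an update with $\theta=1/2$ gains at least
$$\sum_y\frac{(Q_i(y)-Q_j(y))^2}{2(Q_i(y)+Q_j(y))}\ge\frac{\rho_{ij}^2}2.$$
The gain is concave in $\theta$ and vanishes at $\theta=0$. Our update therefore gains at least
$$\theta\rho_{ij}^2=\min\{\rho_{ij}^2/2,\ \gamma\rho_{ij}\}\ge\gamma\rho_{ij}-\gamma^2/2.\tag{5}$$

*Number of rounds.* Whenever a round is played, $\sum_{i,j}\rho_{ij}\ge n^2/16$, where the sum is over ordered pairs. Every matching across the bisection satisfies
$$\sum_{ij\in F}|u_i-u_j|=\sum_i|u_i-\eta|\ge\frac1{2n}\sum_{i,j}|u_i-u_j|.$$
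A standard normal variable $N$ has $\mathbb E|N|>0.79$, so the right side has expectation at least $n/41$. Also $\mathbb E(|N|-R)_+\le e^{-R^2/2}=n^{-2}$, and hence
$$\mathbb E\sum_{i<j}\big(|u_i-u_j|-R\rho_{ij}\big)_+\le1.$$
For every strategy of the matching player, it follows that
$$\mathbb E\sum_{ij\in F}\rho_{ij}\ge\frac{n/41-1}{R}\ge\gamma n.$$
By (5), a round increases $\Psi$ by at least $3\gamma^2n/4$ in expectation. The expected number of rounds is at most $(4\ln n)/(3\gamma^2)=O(\log^2n)$.

*The routing.* When these rounds end, some set $Z$ of $n/2$ vertices has $\rho_{ij}\le1/4$ for all $i,j\in Z$. By (4),
$$\sum_y\min\{Q_i(y),Q_j(y)\}\ge3/4\qquad\text{for all }i,j\in Z.$$
The movements of commodity $y$ form a flow delivering $Q_i(y)$ to each $i$. Decompose it into paths. For each ordered pair $i,j\in Z$ and each $y$, send $\min\{Q_i(y),Q_j(y)\}/n$ from $i$ to $j$ through $y$ along these paths.

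The paths between $y$ and $i$ then carry at most $2|Z|Q_i(y)/n=Q_i(y)$, so no edge carries more than $2\gamma$. Each ordered pair in $Z$ receives at least $3/(4n)$.

Finally, play the bisection $(Z,\overline Z)$. Represent each vertex outside $Z$ by its partner in $Z$. An edge of this last matching carries at most $2$, and each ordered pair in $Z$ must now receive $4/n$. Scaling the earlier routing by $16/3$ achieves this, with at most $11\gamma$ on each earlier matching edge. □

## 5. CONCLUSIONS

We have shown that an expected $O(\log k)$ single commodity flows suffice to cut or route arbitrary demands in an undirected graph, with the optimal gap between sparsity and expected congestion. For product demands, the construction is deterministic and extends to directed graphs.

It remains open whether one sequence of polylogarithmically many rounds of the cut-matching game can improve on the $O(\log^{3/2}n)$ bound of Section 4.2. We also do not know whether the voting process can give an $O(\log k)$ approximation for minimum multicut, where every pair must be separated.
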